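# A Short Proof of the Bahadur Representation for the Balancing Support Vector Machine

Claude

*Autonomous unpublished manuscript*

The main asymptotic result of Park and Liu on the Balancing Support Vector Machine (BSVM) is a Bahadur representation of its coefficients, which yields asymptotic normality. In this article, we derive it from the subgradient inequality at a single point chosen from a finite set. The proof needs no convexity lemma, no uniform approximation and no preliminary rate of convergence, and it includes all required properties of the population risk. Like the original proof, it uses that the Hessian formula is finite and continuous. We show that this property does not follow from the printed conditions, as had been asserted, and that without it the theorem can fail. We also show that our argument covers every case in which the representation is true.

Keywords and phrases: Asymptotic normality, Bahadur representation, Convexity, Subgradient, Support vector machine.

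## 1. INTRODUCTION

The BSVM of Park and Liu [8] is a family of classifiers indexed by $v\ge0$, whose member $v=0$ is the Support Vector Machine (SVM). Theorem 3 of [8] expresses its coefficients, to first order, as an average of independent terms. Theorem 4 of [8] deduces asymptotic normality. These results extend those of Koo, Lee, Kim and Park [5] for the SVM.

The proof in [8] rests on six lemmas about the population risk, whose proofs are omitted, and on the method of Pollard [9]. The simplest form of that method known to us is due to Hjort and Pollard [4]; see also [1, 3, 7]. It has three steps. The objective function is expanded to second order at each fixed point. The convexity lemma then makes the expansion uniform on compact sets. Finally, a comparison of function values on a random sphere traps the minimizer. A recent treatment of the SVM [2] proceeds instead through consistency, a maximal inequality and a rate theorem.

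Our observation is that the last two steps can be replaced by one inequality. A subgradient at any point confines the minimizer to a half-space. If the estimator lies in direction $u$ from its proposed linear approximation, we take a small step from the approximation in direction $u$. The subgradient there points roughly along $u$, so the estimator cannot be much farther away. The step can be rounded to a finite set, and hence pointwise convergence is enough. The first step also becomes shorter, since the subgradient of the loss takes only two values.

Testing a variational inequality at a nearby point is Minty's device from the theory of monotone operators [6]. Subgradients and variance bounds for them are used in [7], and a finite grid appears in the proof of the convexity lemma in [9]. The facts about the population risk in our Lemmas 1 and 2 go back to [5, 8]. We prove them directly, and no result of these papers is used in our proofs.

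Section 2 fixes the notation. Section 3 states the results and explains a necessary correction to the statement in [8]. Section 4 contains some discussion, and all proofs are in the Appendix.

## 2. THE BSVM

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$. For $y=\pm1$, let $\pi_y=P(Y=y)>0$, let $h_y$ be the density of $X$ given $Y=y$, and let $P_y,E_y$ denote the corresponding probability and expectation. Write $\tilde x=(1,x^T)^T$, $Z=Y\tilde X$ and $\beta=(\beta_0,\beta_+^T)^T$.

For fixed $v\in[0,\infty)$, the loss and its left derivative are

$$g(u)=\max\{1-u,\ v(u-1)\},\qquad g'(u)=-I_{\{u\le1\}}+vI_{\{u>1\}}.$$

The estimator $\hat\beta_{\lambda,n}$ is any measurable minimizer of

$$q_{\lambda,n}(\beta)=\frac1n\sum_{i=1}^n g(Z_i^T\beta)+\lambda J(\beta),\qquad\lambda\ge0.$$

Here $J$ may be any finite convex function. This covers both $\|\beta_+\|^2/2$ and $\|\beta_+\|/2$, the two penalties that appear in [8]. Define

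$$Q(\beta)=Eg(Z^T\beta),\qquad S(\beta)=E[g'(Z^T\beta)Z],\qquad G(\beta)=E[g'(Z^T\beta)^2\tilde X\tilde X^T].$$

For $\beta_+\ne0$, the matrix $H(\beta)=(1+v)E[\delta(1-Z^T\beta)\tilde X\tilde X^T]$ of [8], with the Dirac delta integrated out, is

$$H(\beta)=\frac{1+v}{\|\beta_+\|}\sum_{y=\pm1}\pi_y\int_{\{\tilde x^T\beta=y\}}\tilde x\tilde x^T h_y(x)\,d\sigma(x).\tag{1}$$

The measure $\sigma$ is surface measure, or counting measure when $d=1$.

## 3. ASYMPTOTIC PROPERTIES OF THE BSVM

### 3.1 Bahadur representation

We first restate the conditions of [8]. Put $p_y=\min\{1,(\pi_{-y}/\pi_y+v)/(1+v)\}$. For a coordinate $U$ of $X$, take $a_y,b_y\in[-\infty,\infty]$ with $P_y(U\le a_y)=P_y(U\ge b_y)=p_y$, and set

$$\ell_y=\pi_yE_y[(I_{\{U\le a_y\}}-vI_{\{U>a_y\}})U],\qquad r_y=\pi_yE_y[(I_{\{U\ge b_y\}}-vI_{\{U<b_y\}})U].$$

**A1** Both $h_+$ and $h_-$ are continuous, and $E\|X\|^2<\infty$.

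**A2** On some ball, $\pi_+h_++\pi_-h_-$ is bounded away from zero.

**A3** For some coordinate $U$, either $\ell_+>r_-$ or $\ell_->r_+$.

**A4** For a minimizer $\beta^*$ of $Q$ and each $y=\pm1$, the margin $M^y=\{x:\tilde x^T\beta^*=y\}$ contains a nondegenerate $(d-1)$-dimensional rectangle on which $h_y$ is bounded away from zero.

In [8], the two rectangles are also required to face each other, which we do not need. Condition **A2** follows from **A1**. Condition **A3** gives $\beta_+^*\neq0$, and **A4** makes $H(\beta^*)$ positive definite.

The statements and proofs in [8] further take $H$ to be finite and continuous, which is presented there as a consequence of **A1**. That implication is correct when $d=1$. By dominated convergence in (1), it is also correct when $h_\pm(x)\le C(1+\|x\|)^{-d-1-\epsilon}$ for some $C,\epsilon>0$. It is false in general, so we state the property explicitly.

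**Theorem 1.** *Suppose **A1**–**A4** hold, $H$ is finite and continuous at $\beta^*$, and $\lambda=o(n^{-1/2})$. Then $\beta^*$ is the only minimizer of $Q$, and*

$$\sqrt n(\hat\beta_{\lambda,n}-\beta^*)=\frac1{\sqrt n}H(\beta^*)^{-1}\sum_{i=1}^n\big(I_{\{Z_i^T\beta^*\le1\}}-vI_{\{Z_i^T\beta^*>1\}}\big)Y_i\tilde X_i+o_P(1).\tag{2}$$

**Theorem 2.** *Under the same conditions,*

$$\sqrt n(\hat\beta_{\lambda,n}-\beta^*)\to N\big(0,\ H(\beta^*)^{-1}G(\beta^*)H(\beta^*)^{-1}\big)$$

*in distribution.*

These are Theorems 3 and 4 of [8]. The leading minus sign printed in Theorem 3 there is a misprint: the appendix of [8] arrives at the sign in (2).

### 3.2 The role of the Hessian

We use continuity of $H$ only to prove that

$$m_n(\theta):=\sqrt n\,S(\beta^*+\theta/\sqrt n)\to H(\beta^*)\theta\quad\text{for every }\theta\in\mathbb R^{d+1}.\tag{3}$$

The next theorem shows that nothing is lost by passing through (3), and that **A1**–**A4** alone are not enough. It is not needed for Theorems 1 and 2.

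**Theorem 3.** *Let $\lambda=o(n^{-1/2})$.*

*(a) If **A1**–**A4** hold and $H(\beta^*)$ is finite, then (2) holds if and only if (3) holds.*

*(b) For $d=2$ and each $v\ge0$, there is a distribution satisfying **A1**–**A4**, with $H(\beta^*)$ and $G(\beta^*)$ finite and positive definite, for which $\sqrt n(\hat\beta_{\lambda,n}-\beta^*)$ has no nondegenerate normal limit.*

In the example of part (b), the conclusions of Theorems 1 and 2 fail with any invertible matrix in place of $H(\beta^*)$. Thus the failure is not caused by our reading (1) of the Dirac delta.

## 4. DISCUSSION

The probabilistic part of the proof of Theorem 1 uses only Chebyshev's inequality and dominated convergence. Consistency, the rate $n^{-1/2}$ and the representation all come from the single inequality (6) below. That step uses no special feature of the BSVM. It applies to any convex objective whose rescaled subgradients equal $W_n+H\theta+o_P(1)$ at each fixed $\theta$, with $W_n$ bounded in probability and $H$ invertible.

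## APPENDIX

### Proofs of Theorem 1 and Theorem 2

We begin with two lemmas on the population risk. Since $g$ is Lipschitz and $E\|Z\|<\infty$, directional derivatives of $Q$ may be taken under the expectation.

**Lemma 1.** *Under **A1** and **A3**, every minimizer $\beta$ of $Q$ satisfies $\beta_+\ne0$ and $S(\beta)=0$.*

*Proof.* Exchanging the labels, or replacing $U$ by $-U$, interchanges the two alternatives in **A3**. We may therefore assume $\pi_+\ge\pi_-$ and $\ell_+>r_-$. Then $p_-=1$ and $r_-=\pi_-E_-U$. A constant decision function $b$ has risk at least $\pi_-\{g(b)+g(-b)\}\ge2\pi_-$. We exhibit a decision function with smaller risk.

If $\pi_+=\pi_-$, then $p_+=1$. The risk of $tU$ equals $2\pi_-$ at $t=0$, and its derivative there is $-E[YU]=r_--\ell_+<0$.

If $\pi_+>\pi_-$, then $0<p_+<1$, so $a=a_+$ is finite. The weight $w=I_{\{U\le a\}}-vI_{\{U>a\}}$ satisfies $\pi_+E_+w=\pi_-$. The risk of $1+t(U-a)$ equals $2\pi_-$ at $t=0$, and its right derivative there is

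$$-\pi_+E_+[w(U-a)]+\pi_-E_-[U-a]=r_--\ell_+<0.$$

Thus $\beta_+\ne0$. Since $X$ has a density, $P(Z^T\beta=1)=0$, and hence $S(\beta)=\nabla Q(\beta)=0$. $\square$

The existence of a minimizer is presupposed by **A4**, and it is automatic unless $v=0$ and a hyperplane separates the classes. Indeed, $Q(\beta)+v\ge E[(-Z^T\beta)_++v(Z^T\beta)_+]$. Outside that exceptional case, the right side is continuous, positively homogeneous and positive for $\beta\ne0$, so it tends to infinity with $\|\beta\|$.

**Lemma 2.** *Suppose **A1**–**A4** hold and $H(\beta^*)$ is finite. Then $H(\beta^*)$ is positive definite. If $H$ is continuous at $\beta^*$, then (3) holds.*

*Proof.* If $\theta^TH(\beta^*)\theta=0$, then by (1) the affine function $\tilde x^T\theta$ vanishes on both rectangles in **A4**. It therefore vanishes on two distinct parallel hyperplanes, and so $\theta=0$.

For (3), permute and reflect coordinates so that $\beta_1^*>0$, and write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$. Take $\theta$ so small that, along $\beta(t)=\beta^*+t\theta$ for $0\le t\le1$, the coordinate $\beta_1(t)$ is positive and $H(\beta(t))$ is bounded. Let $s=s_y(t,z)$ solve $\tilde x^T\beta(t)=y$. Then $\partial_ts_y=-\tilde x^T\theta/\beta_1(t)$ at $x=(s_y,z)$, and $y\tilde x^T\beta(t)>1$ is equivalent to $ys>ys_y(t,z)$. As $g'$ jumps by $1+v$ at $1$,

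$$\begin{aligned}
S(\beta^*+\theta)-S(\beta^*)&=-(1+v)\sum_y\pi_y\int\!\!\int_{s_y(0,z)}^{s_y(1,z)}\tilde x\,h_y(x)\,ds\,dz\\
&=(1+v)\sum_y\pi_y\int\!\!\int_0^1\frac{\tilde x\tilde x^T\theta\,h_y(x)}{\beta_1(t)}\bigg|_{s=s_y(t,z)}dt\,dz\\
&=\int_0^1H(\beta^*+t\theta)\theta\,dt.
\end{aligned}$$

The last line uses $dz/\beta_1=d\sigma/\|\beta_+\|$ and Fubini's theorem, which applies because $\operatorname{tr}H(\beta(t))$ is bounded. Since $S(\beta^*)=0$, continuity of $H$ at $\beta^*$ gives (3). $\square$

We now prove the theorems. Write $H=H(\beta^*)$ and

$$\hat\theta_n=\sqrt n(\hat\beta_{\lambda,n}-\beta^*),\qquad W_n=\frac1{\sqrt n}\sum_{i=1}^ng'(Z_i^T\beta^*)Z_i,\qquad\eta_n=-H^{-1}W_n.$$

By Lemma 1, $W_n$ has mean zero and covariance $G(\beta^*)$. Claim (2) says that $\hat\theta_n-\eta_n=o_P(1)$.

*Step 1: the subgradient at a fixed point.* Let $J'$ be a selection of subgradients of $J$. It is locally bounded because $J$ is finite and convex. With $\beta_n=\beta^*+\theta/\sqrt n$, put

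$$\Psi_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^ng'(Z_i^T\beta_n)Z_i+\sqrt n\,\lambda J'(\beta_n).$$

This is $\sqrt n$ times a subgradient of $q_{\lambda,n}$ at $\beta_n$. Since $q_{\lambda,n}(\hat\beta_{\lambda,n})\le q_{\lambda,n}(\beta_n)$, every sample satisfies

$$\Psi_n(\theta)^T(\hat\theta_n-\theta)\le0\quad\text{for all }\theta.\tag{4}$$

For fixed $\theta$, the vector $\Psi_n(\theta)-W_n$ has mean $m_n(\theta)+o(1)$. The sum of the variances of its coordinates is at most

$$E\big[\{g'(Z^T\beta_n)-g'(Z^T\beta^*)\}^2\|Z\|^2\big].$$

This tends to zero by dominated convergence, as $P(Z^T\beta^*=1)=0$. Hence

$$\Psi_n(\theta)=W_n+m_n(\theta)+o_P(1)\quad\text{for each fixed }\theta.\tag{5}$$

*Step 2: one test point.* Fix $\epsilon>0$, and choose $K$ with $P(\|W_n\|>K)\le\epsilon$ for all $n$. Since $H$ is invertible, there is a finite nonrandom set $F$ such that every vector of norm at most $K+3\epsilon$ lies within $\epsilon$ of $H\theta$ for some $\theta\in F$. By (3) and (5), for large $n$, with probability at least $1-2\epsilon$,

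$$\|W_n\|\le K\quad\text{and}\quad\max_{\theta\in F}\|\Psi_n(\theta)-W_n-H\theta\|\le\epsilon.$$

On this event, write $\hat\theta_n-\eta_n=\rho u$ with $\rho\ge0$ and $\|u\|=1$. Choose $\theta\in F$ with $\|W_n+H\theta-3\epsilon u\|\le\epsilon$. Then $\|\Psi_n(\theta)-3\epsilon u\|\le2\epsilon$. Also $\|\theta-\eta_n\|\le4\epsilon\|H^{-1}\|$, because $H(\theta-\eta_n)=W_n+H\theta$. Using (4) for the middle inequality, we obtain

$$\epsilon\rho\ \le\ \Psi_n(\theta)^T(\hat\theta_n-\eta_n)\ \le\ \Psi_n(\theta)^T(\theta-\eta_n)\ \le\ 5\epsilon\cdot4\epsilon\|H^{-1}\|.\tag{6}$$

Thus, for large $n$, $\|\hat\theta_n-\eta_n\|\le20\epsilon\|H^{-1}\|$ with probability at least $1-2\epsilon$. This proves (2). Theorem 2 follows from the central limit theorem for $W_n$.

Finally, if $\beta^*+\theta$ also minimizes $Q$, then so does $\beta^*+\theta/\sqrt n$ by convexity. Lemma 1 gives $m_n(\theta)=0$, and (3) gives $\theta=0$. $\square$

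### Proof of Theorem 3

(a) The preceding proof derives (2) from (3). For the converse, note that (4) and (5) were obtained without (3). Also, $G(\beta^*)$ is positive definite. Indeed, $P(Z^T\beta^*<1)>0$ by **A1** and **A4**, and $\tilde X^T\theta\ne0$ almost surely for $\theta\neq0$.

Suppose that $\hat\theta_n$ has a nondegenerate normal limit, as it does under (2). Fix $\theta$, and put

$$V_n=\hat\theta_n-\theta,\qquad e_n=m_n(\theta)-H\theta,\qquad\Delta_n=\Psi_n(\theta)-e_n=W_n+H\theta+o_P(1).$$

By (4), $e_n^TV_n\le\|\Delta_n\|\|V_n\|$. If $e_n\not\to0$, pass to a subsequence along which $\|e_n\|\to\kappa\in(0,\infty]$ and $e_n/\|e_n\|\to u$. For each $\epsilon>0$, the event

$$\{\|V_n\|<\epsilon,\ u^TV_n>\|V_n\|/2\}$$

has probability bounded away from zero for large $n$. On this event, for large $n$, we have $e_n^TV_n\ge\|e_n\|\|V_n\|/3>0$, and hence $\|e_n\|\le3\|\Delta_n\|$. Since $\Delta_n=O_P(1)$, it follows that $\kappa<\infty$. We have shown that

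$$\text{a nondegenerate normal limit forces }m_n(\theta)\text{ to be bounded for each }\theta.\tag{7}$$

If (2) holds, then moreover $\Delta_n=-HV_n+o_P(1)$. The same event now gives $\kappa\le3\epsilon\|H\|$ for every $\epsilon>0$, a contradiction. Hence $e_n\to0$, which is (3).

(b) Take independent variables $\zeta\sim N(1,1)$, $\xi\sim N(0,1)$, $B$ uniform on $\{0,1\}$, and $Y$ uniform on $\{\pm1\}$. The function $c\mapsto E[g'(c\zeta)\zeta]$ is continuous on $(0,\infty)$. It tends to $-1$ as $c\to0$ and to $E[(-\zeta)_++v\zeta_+]>0$ as $c\to\infty$. Let $c>0$ be a zero, and set

$$R=c\zeta,\qquad T=\xi\,|R-1|^{-B/4},\qquad X=Y(R,T)^T.$$

With $\phi$ the standard normal density and $\phi_R$ the density of $R$,

$$h_+(x)=h_-(-x)=\tfrac12\phi_R(x_1)\big\{\phi(x_2)+|x_1-1|^{1/4}\phi(|x_1-1|^{1/4}x_2)\big\}.$$

These densities are continuous and positive. Their second moments are finite because $E|R-1|^{-1/2}<\infty$. For the first coordinate, $\ell_+=c/2>-c/2=r_-$. Thus **A1**–**A3** hold.

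Here $Z=(Y,R,T)^T$. At $\beta^*=(0,1,0)^T$ we have $S(\beta^*)=E[g'(R)Z]=0$, so $\beta^*$ minimizes the convex function $Q$. Condition **A4** holds by positivity and continuity of the densities, and (1) gives $H(\beta^*)=\tfrac12(1+v)\phi_R(1)I_3$.

Let $\theta=(0,0,1)^T$ and $0<\tau<1$. The last coordinate of $S(\beta^*+\tau\theta)$ is

$$E[\{g'(R+\tau T)-g'(R)\}T].$$

The integrand is nonnegative because $g'$ is nondecreasing. On the event $\{B=1,\ \xi>1,\ 1-\tau<R<1\}$, we have $T>\tau^{-1/4}$ and $R+\tau T>1$, so the integrand exceeds $\tau^{-1/4}$. This event has probability at least $c'\tau$ for a constant $c'>0$. Taking $\tau=n^{-1/2}$ gives $\|m_n(\theta)\|\ge c'n^{1/8}$ for $n\ge2$. By (7), $\hat\theta_n$ has no nondegenerate normal limit. $\square$
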